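# Global MAP Inference of Random Dot Product Graphs via Low-Rank Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Palmer and DeFord estimate the edge probabilities of a random dot product graph by a cone program that maximizes a trace-penalized Bernoulli likelihood. They ask whether this program can be solved by low-rank factorization with a guarantee of optimality. We determine the rank that this requires on stochastic block models, up to an additive constant. Consider $K$ blocks with comparable sizes and connection probabilities, expected degrees above a large multiple of $\log n$, and a penalty above the noise level. With high probability, every stationary point of the unmodified rank-$K$ problem is either a solution of the cone program or a strict saddle. No initialization, eigenvalue gap or separation between blocks is needed. Conversely, for every $K\ge7$ there is a $K$-block model of latent dimension four with a spurious local maximum at rank $K-3$. Hence no rank that depends only on the latent dimension is sufficient. For sparse graphs, our condition on the penalty is optimal up to a factor $\sqrt{\log n}$.

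**Key words.** random dot product graph, maximum a posteriori, Burer–Monteiro factorization, nonconvex landscape, stochastic block model

**AMS subject classifications.** 90C26, 90C22, 62H30, 05C80

## 1. Introduction

A common way to study a network is to give each node a vector and to explain the edges by the geometry of these vectors. In the random dot product graph (RDPG) of Young and Scheinerman [21], two nodes are joined with probability equal to the inner product of their vectors. The likelihood of the model is easy to write down. However, it is not concave in the vectors, its curvature is unbounded, and its domain is cut out by about $n^2$ nonconvex inequalities.

Wu, Palmer and DeFord [18] restore convexity by optimizing over the Gram matrix with a trace penalty. Their maximum *a posteriori* (MAP) estimate solves a cone program with about $n^2$ variables, which limits it to a few hundred nodes. They ask for a Burer–Monteiro method with optimality guarantees. This is a question about the original vectors: in what dimension does local maximization of the penalized likelihood find the global MAP estimate?

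In this paper we answer the question for block models. The rank needed is governed by the number of blocks, and it can be arbitrarily larger than the latent dimension.

### 1.1. Preliminaries

Let $A$ be a symmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are independent, lie in $[0,1]$, and have means $P_{ij}$. Adjacency matrices are the main example.

**Assumption 1.1.** Let $0<\kappa\le\frac12$, $0<\rho\le1-\kappa$ and $\varepsilon\ge0$. The nodes are partitioned into blocks $V_1,\dots,V_K$ of sizes $n_a\ge\kappa n$, and node $i$ lies in block $a_i$. There is a symmetric $K\times K$ matrix $B$ with
$$\kappa\rho\le B_{ab}\le\rho,\qquad |P_{ij}-B_{a_ia_j}|\le\varepsilon\rho\quad(i\ne j).$$

The case $\varepsilon=0$ is the stochastic block model. Positive $\varepsilon$ allows RDPGs whose latent vectors form $K$ small clusters. The matrix $B$ may be singular or indefinite, and all parameters may depend on $n$. Note that $K\le1/\kappa$.

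We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A matrix with $n$ rows is *centered* if its rows sum to zero over each block. We denote by $\Pi$ the orthogonal projection onto centered matrices.

### 1.2. The MAP estimate and its factorization

With the convention $0\log0=0$, put
$$L_A(M)=\sum_{i\ne j}\big[A_{ij}\log M_{ij}+(1-A_{ij})\log(1-M_{ij})\big].$$
For $C>0$, the program of [18] is
$$\max_M\ L_A(M)-C\operatorname{tr}M\quad\text{subject to}\quad M\succeq0,\quad 0\le M_{ij}\le1\ \ (i\ne j).\tag{REG}$$
Substituting $M=XX^\top$, where $X\in\mathbb R^{n\times k}$ has rows $x_i$, gives
$$\max_X\ f(X):=L_A(XX^\top)-C\|X\|_F^2\quad\text{subject to}\quad 0\le x_i\cdot x_j\le1\ \ (i\ne j).\tag{BM}$$
We only consider points where $f$ is finite. Our condition on the penalty is
$$\frac{C}{n+C}\ \ge\ \kappa^{-q}\Big(\varepsilon+\sqrt{\frac{\log n}{n\rho}}\Big),\tag{1.1}$$
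where $q$ is a sufficiently large absolute constant. For fixed $\kappa$ and $\varepsilon=0$, it holds as soon as $n\rho\ge L\log n$ and $C\ge L\sqrt{n\log n/\rho}$, with $L=L(\kappa)$.

### 1.3. Related work

The factorization is due to Burer and Monteiro [5]. For semidefinite programs with $m$ constraints, rank about $\sqrt{2m}$ generically excludes spurious optima [4, 7], and this is essentially sharp [17]. Such bounds give nothing for (REG), where $m$ is of order $n^2$.

For smooth strongly convex losses, Zhang [22] excludes spurious optima when the rank exceeds the solution rank by a factor that depends on the condition number. He also shows that, without this overparameterization, no general guarantee is possible once the condition number reaches $3$. The condition number of $L_A$ on its domain is infinite. Landscape results for matrix completion [8] rely on an added penalty on large rows, which (BM) does not have. Zhang [23] constructs spurious optima at every rank for least squares with entrywise nonnegative factors. The constraints of (BM) are instead on the Gram matrix, and our spurious maxima are interior points.

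For networks, benign landscapes are known for MAXCUT-type relaxations of the symmetric two-block model [3, 14], down to the exact recovery threshold at rank two [13]. Those objectives are linear in $M$, and their optimum is the planted partition. The optimum of (REG) is random and has no closed form. Likelihood methods for RDPGs use a one-step update [20] or a surrogate likelihood [19], both built on a spectral estimate. We know of no earlier global landscape theorem for the RDPG likelihood itself.

We use several known ideas. Identity (2.1) extends the diagonal complementary slackness relation of [18]. The rank-deficiency argument in Lemma 2.3 is standard [9]. Proposition 3.2 is a Lyapunov–Schmidt reduction, proved by the leave-one-out method [1, 6, 24]. The traceless quadratic form in Appendix C is a device from the theory of scalable frames [10].

### 1.4. Main contributions

Our main result is Theorem 3.4. Under Assumption 1.1 and (1.1), for $K\le k\le1/\kappa$, **every local maximum of (BM) is a factorization of the unique solution of (REG)**, and every other stationary point is a strict saddle. For positive definite $B$, the choice $k=K$ is exactly the latent dimension. The theorem covers sparse and dense graphs, and it allows $K$ to grow as a small power of $n\rho/\log n$.

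The main step is Proposition 3.3, which shows that a stationary point is determined by its $K$ block means. It uses only first-order conditions. It therefore also excludes points that are held in place by active constraints, where Hessian arguments have no room to move.

As consequences, we obtain for block models the low rank conjectured in [18] and the entrywise lower bounds that were missing there. We also obtain entrywise consistency of all local maxima and, after adding an arbitrarily weak barrier, global convergence of gradient flow.

Theorem 3.7 shows that rank $K-3$ is not sufficient, even in latent dimension four. Proposition 3.8 shows that (1.1) is nearly necessary.

## 2. Optimality conditions

Throughout, $M=XX^\top$, $S_i=\sum_jM_{ij}$ and $d_i=\sum_jA_{ij}$.

**Definition 2.1.** A feasible $X$ is *stationary* if there are symmetric, entrywise nonnegative matrices $G^+,G^-$ with zero diagonal such that, for $G=G^+-G^-$,
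$$G^+_{ij}M_{ij}=A_{ij},\qquad G^-_{ij}(1-M_{ij})=1-A_{ij}\quad(i\ne j),\qquad GX=CX.$$
We put $Q=CI-G$, so that $QX=0$.

These are the KKT conditions of (BM). The diagonal of $GM=CM$ gives
$$CM_{ii}+\sum_jG^-_{ij}M_{ij}=d_i.\tag{2.1}$$

**Lemma 2.2.** If all $d_i$ are positive, every local maximum of (BM) is stationary.

*Proof.* Since $f(X)$ is finite, each $x_i$ is nonzero, so $S_i>0$. In the direction $v_i=t\sum_lx_l-x_i$, the derivative of $M_{ij}$ is $t(S_i+S_j)-2M_{ij}$. For small $t>0$, this is positive where $M_{ij}=0$ and negative where $M_{ij}=1$. Thus the Mangasarian–Fromovitz condition holds, and KKT multipliers exist. Take $G^+_{ij}=A_{ij}/M_{ij}$ where $M_{ij}>0$, and take the multiplier where $M_{ij}=0$. Define $G^-$ likewise. ∎

### 2.1. Connection to the cone program

Call $X$ *strictly feasible* if $0<M_{ij}<1$ for all $i\ne j$. At a strictly feasible stationary point, $G=\nabla L_A(M)$ and $\nabla f(X)=0$. Such a point is a *strict saddle* if $\nabla^2f(X)$ has a positive eigenvalue.

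**Lemma 2.3.** Let $X$ be stationary and strictly feasible. If $Q\succeq0$, then $M$ is the unique solution of (REG). If $Q\not\succeq0$ and $\operatorname{rank}X<k$, then $X$ is a strict saddle.

*Proof.* By concavity, the objective of (REG) at a feasible $M'$ exceeds its value at $M$ by at most $-\langle Q,M'-M\rangle=-\langle Q,M'\rangle$. If $Q\succeq0$, this is nonpositive, so $M$ is optimal. If $M'$ is also optimal, then $QM'=0$, and strict concavity in the off-diagonal entries makes $M'-M$ diagonal. Since $Q(M'-M)=0$ and $Q_{ii}=C$, we get $M'=M$.

For the second claim, choose $v$ with $v^\top Qv<0$ and a unit vector $w$ with $Xw=0$. Then $X+tvw^\top$ has Gram matrix $M+t^2vv^\top$. The second derivative of $f$ along this line at $t=0$ is $-2v^\top Qv>0$. ∎

## 3. Main results

Until Section 3.4, we assume Assumption 1.1, condition (1.1), and $k\le1/\kappa$. Define
$$\Delta=n\rho,\quad D=n+C,\quad r=\frac\Delta D,\quad c=\frac CD,\quad \xi=\varepsilon+\sqrt{\frac{\log n}\Delta},\quad \eta=\frac\xi c .$$
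Here $r\le\rho$ will be the scale of the fitted probabilities. Condition (1.1) says that $\eta\le\kappa^q$. We will use $\Delta^{-1/2}\le\xi\le\eta$, $C\ge1$ and $\xi D=\eta C$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide fixed powers of $1/\kappa$, whose exponents are absolute and do not depend on $q$. By choosing $q$ last, we can make any term $O(\eta)$ smaller than any given power of $\kappa$.

Let $W=A-\mathbb EA$. Its entries are bounded by $1$ and have variance at most $2\rho$. By the scalar and matrix Bernstein inequalities [16], there is an absolute $L_0\ge1$ such that, with probability at least $1-n^{-11}$,
$$\|W\|\le L_0\xi\Delta,\qquad \max_{i,b}\Big|\sum_{j\in V_b}W_{ij}\Big|\le L_0\xi\Delta.\tag{3.1}$$
Put $E_{ij}=A_{ij}-B_{a_ia_j}$ for all $i,j$. The absolute row sums of $E-W$ are $O(\xi\Delta)$. So (3.1) implies
$$\|E\|\lesssim\xi\Delta,\quad \sum_{j\in V_b}E_{ij}=O(\xi\Delta),\quad \sum_{j\in V_b}A_{ij}\asymp\Delta,\quad \sum_{j\in V_b\setminus\{i\}}(1-A_{ij})\asymp n.\tag{3.2}$$

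Let $\bar X\in\mathbb R^{K\times k}$ be the matrix of block means of $X$, and set
$$m_j=\bar Xx_j\in\mathbb R^K,\qquad \Gamma=\bar X\bar X^\top .$$
Thus $m_{ja}$ is the average of $M_{ij}$ over $i\in V_a$, and $\Gamma_{ab}$ is its average over $V_a\times V_b$. We first bound these averages.

**Proposition 3.1.** There is a fixed power $\beta\le\kappa$ of $\kappa$ such that, under (3.1), every stationary point satisfies $0\le m_{ja}\le\min(r/\beta,1-\beta)$ for all $j,a$, and
$$\Gamma\in\mathcal G:=\{\Gamma\succeq0:\ \beta r\le\Gamma_{ab}\le\min(r/\beta,1-\beta)\ \text{for all }a,b\}.$$

*Proof.* For $i\ne j$ we have $G^-_{ij}=1-A_{ij}+G^-_{ij}M_{ij}$. Hence $G^-_{ij}\ge1-A_{ij}$, and (2.1) gives
$$\sum_jG^-_{ij}\le n,\qquad M_{ii}\le d_i/C,\qquad S_i\le M_{ii}+\sum_jG^-_{ij}M_{ij}+d_i\le2d_i.$$
Also $S_i\le n\max_lM_{ll}$. Since $M$ is entrywise nonnegative and has rank at most $k$,
$$S_i\lesssim\min(\Delta,n\Delta/C)\lesssim nr,\qquad \operatorname{tr}M\le k\max_iS_i\lesssim nr.\tag{3.3}$$
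In particular, $0\le m_{ja}\lesssim r$. By (3.2) and Cauchy–Schwarz,
$$n^2\lesssim\Big(\sum_{i\in V_a\setminus\{j\}}\sqrt{1-A_{ij}}\Big)^2\le n\sum_{i\in V_a\setminus\{j\}}(1-M_{ij}).$$
As $M_{jj}\lesssim1/c\le\eta\sqrt n$, it follows that $1-m_{ja}\gtrsim1$. Averaging gives the upper bounds on $\Gamma$.

For the lower bound, note that $x_i\ne0$ by (2.1). Divide (2.1) by $|x_i|$, use $M_{ij}\le|x_i||x_j|$, and sum over $i$. This gives $\sum_id_i/|x_i|\le D\sum_i|x_i|$, and so $(\sum_i|x_i|)^2\gtrsim n^2r$. Therefore
$$\sum_jS_j\ge\sum_{i,j}\frac{M_{ij}^2}{|x_i||x_j|}=\Big\|\sum_i\frac{x_ix_i^\top}{|x_i|}\Big\|_F^2\ge\frac1k\Big(\sum_i|x_i|\Big)^2\gtrsim n^2r .$$
Choose a block $b$ with $\sum_{j\in V_b}S_j\gtrsim n^2r$. From $GS=CS$ we get $\mathbf 1^\top G^+S\le D\sum_jS_j\lesssim n^2\Delta$. For any block $a$, with sums over $(i,j)\in V_a\times V_b$, Cauchy–Schwarz gives
$$(\Delta n^2r)^2\lesssim\Big(\sum A_{ij}S_j\Big)^2\le(\mathbf 1^\top G^+S)\,\big(\max_jS_j\big)\sum A_{ij}M_{ij}.$$
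Thus
$$n\Delta r\lesssim\sum A_{ij}M_{ij}\le n\Delta\,\Gamma_{ab}+\|E\|\operatorname{tr}M .$$
The last term is $O(\xi n\Delta r)$, so $\Gamma_{ab}\gtrsim r$ for every $a$. It follows that $\sum_{j\in V_a}S_j\gtrsim n^2r$ for every $a$. One repetition of the argument, now with $b$ arbitrary, completes the proof. ∎

### 3.1. Structure of stationary points

Proposition 3.1 does not prevent individual probabilities from vanishing. To control them, we first construct, for each value of the block means, a well-behaved point that is stationary in all centered directions.

**Proposition 3.2.** With probability at least $1-n^{-10}$, (3.1) holds and there is a continuous map $\Theta:\mathcal G\to\mathbb R^{n\times K}$ with the following properties. Write its rows as $\theta_i=e_{a_i}+\epsilon_i$, and put $N=\Theta\Gamma\Theta^\top$ and $\widetilde G=\nabla L_A(N)$.

1. The matrix with rows $\epsilon_i$ is centered, $|\epsilon_i|\lesssim\eta$, and $|\Gamma\epsilon_i|\lesssim\xi r$. Hence $N_{ij}=\Gamma_{a_ia_j}+O(\xi r)$.
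2. $\Pi(\widetilde G-CI)\Theta=0$.
3. $\|\widetilde G-\bar G\|\le C/2$, where $\bar G$ equals $(B_{ab}-\Gamma_{ab})/(\Gamma_{ab}(1-\Gamma_{ab}))$ on $V_a\times V_b$.

The proof is in Appendix A. The next result says that there are no stationary points outside this family.

**Proposition 3.3.** On the event of Proposition 3.2, every stationary point satisfies $X=\Theta(\Gamma)\bar X$.

The idea comes from the noiseless case. There, Jensen's inequality shows that moving every node toward its block mean increases the objective to first order, unless all nodes are already there. The constraint multipliers contribute with the same sign. With noise, we move toward $\Theta(\Gamma)\bar X$ instead, and we need a form of Jensen's inequality that is stable when $M_{ij}$ is near $0$ or $1$. Appendix B gives this inequality and the proof.

### 3.2. Rank and global optimality

**Theorem 3.4.** There is an absolute constant $q$ for which Assumption 1.1 and (1.1) imply the following, with probability at least $1-n^{-10}$. The program (REG) has a unique solution $P^*$, and $\operatorname{rank}P^*\le K$. Moreover, for every $K\le k\le1/\kappa$ and every stationary point $X$ of (BM):

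1. $\operatorname{rank}X\le K$, and $M_{ij}\asymp r$ and $1-M_{ij}\gtrsim1$ for all $i,j$;
2. if $\operatorname{rank}X=K$, then $XX^\top=P^*$;
3. either $XX^\top=P^*$ or $X$ is a strict saddle.

In particular, every local maximum of (BM) satisfies $XX^\top=P^*$.

*Proof.* By Proposition 3.3, $X=\Theta\bar X$ and $M=N$. With Proposition 3.2(1), this gives part 1 and $G=\widetilde G$.

The matrix $\bar G$ annihilates centered vectors. By Proposition 3.2(3), $Q$ is therefore positive definite on a subspace of dimension $n-K$. So $Q$ has at most $K$ nonpositive eigenvalues. If $\operatorname{rank}X=K$, then $QX=0$ accounts for all of them, and $Q\succeq0$. Consequently $Q\not\succeq0$ forces $\operatorname{rank}X<K\le k$. Lemma 2.3 gives parts 2 and 3, and Lemma 2.2 gives the claim about local maxima.

Finally, $f$ is upper semicontinuous and $f(X)\le-C\|X\|_F^2$, so (BM) has a maximizer. By what we have shown, its Gram matrix is the unique solution of (REG). ∎

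### 3.3. Consistency and convergence

**Corollary 3.5.** If also $B\succeq0$, then on the same event every local maximum of (BM) with $K\le k\le1/\kappa$ satisfies
$$\max_{i\ne j}|x_i\cdot x_j-P_{ij}|\lesssim\frac{\rho\,C}{n+C}.$$

*Proof.* The matrix $\widehat Q=\Theta^\top Q\Theta$ is positive semidefinite, and $\widehat Q\Gamma=0$. We have $\|Q+\bar G\|\le2C$ and $\|\Theta\|^2\lesssim n$, and the $\epsilon_i$ are centered. With $\delta=\max_{a,b}|B_{ab}-\Gamma_{ab}|$, it follows that
$$0\le\langle\widehat Q,B-\Gamma\rangle=-\sum_{a,b}n_an_b\frac{(B_{ab}-\Gamma_{ab})^2}{\Gamma_{ab}(1-\Gamma_{ab})}+O(Cn\delta).$$
Hence $\delta\lesssim Cr/n=c\rho$. Now use $M_{ij}=\Gamma_{a_ia_j}+O(\xi r)$ and $\varepsilon\le\xi\le c$. ∎

Take $\kappa$ fixed, $\varepsilon=0$, $\Delta/\log n\to\infty$, and the smallest $C$ allowed by (1.1). The entrywise error is then $O(\sqrt{\rho\log n/n})$. The mean entrywise Kullback–Leibler divergence is $O(\log n/n)$, with no truncation of the feasible set.

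**Corollary 3.6.** Suppose that $0<A_{ij}<1$ for all $i\ne j$, and that $K\le k\le1/\kappa$. On the event of Theorem 3.4, the flow $\dot X=\nabla f(X)$ converges to a factorization of $P^*$ from almost every strictly feasible starting point.

*Proof.* The function $f$ is real analytic on the strictly feasible set, and its superlevel sets are compact subsets of that set. By Łojasiewicz's theorem, a precompact trajectory of an analytic gradient flow converges to a critical point [2]. For a $C^1$ self-map with nonsingular Jacobian, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set [11]. Apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(\nabla^2f)$. Theorem 3.4(3) completes the proof. ∎

An unweighted graph is brought to this form by replacing $A_{ij}$ with $(1-2\nu)A_{ij}+\nu$, for arbitrarily small $\nu>0$. This adds a logarithmic barrier of weight $\nu$ to $(1-2\nu)L_A$, and it increases $\varepsilon$ by at most $\nu/\rho$.

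### 3.4. Sharpness of the rank and penalty conditions

One might hope to replace $K$ by the latent dimension, or by some function of it. This is impossible, even when all edge probabilities are within an absolute factor of one another.

**Theorem 3.7.** For every $k\ge4$ there are positive proportions $\pi_1,\dots,\pi_{k+3}$, a positive semidefinite matrix $B^0$ of rank four with entries in $[\frac14,7]$, and $\gamma>0$ with the following property. Let $A$ be drawn from the block model with $n_a/n\to\pi_a$ and $B=\rho B^0/7$. Suppose that
$$\rho\to0,\qquad \sqrt{\frac{\log n}{n\rho}}\ll\frac Cn\ll1.$$
Then, with probability tending to one, (BM) at rank $k$ has a strictly feasible local maximum whose value is at least $\gamma n^2\rho$ below that of a feasible point of rank four.

The gap is a constant per edge. For the same graph and penalty, Theorem 3.4 shows that rank $k+3$ has no spurious local maximum. In the example, $k$ small blocks are trapped in nearly orthogonal positions and use up all $k$ dimensions. The proof is in Appendix C.

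We turn to the penalty. For fixed $\kappa$ and $\varepsilon=0$, condition (1.1) asks for $C\gtrsim n\sqrt{\log n/\Delta}$.

**Proposition 3.8.** Let $A$ be binary and satisfy Assumption 1.1 with $\kappa$ fixed and $\varepsilon=0$. Suppose that $\rho\to0$, $\Delta/\log n\to\infty$ and $1\le C=o(n/\sqrt\Delta)$. Then, with probability tending to one, no solution of (REG) has rank at most $1/\kappa$.

*Proof.* With probability tending to one, all $d_i\lesssim\Delta$, and $\|W\|\lesssim\sqrt\Delta$ by [12, Theorem 5.2]. Suppose that $M=XX^\top$ is such a solution. By strong duality [18], $X$ is stationary with $Q\succeq0$. The proof of (3.3) does not use (1.1), so $\operatorname{tr}M\lesssim\Delta$. Thus $M_{ii}\lesssim\rho$ on a set $T$ of at least $n/2$ nodes.

The entrywise product $Q\circ M$ is positive semidefinite by the Schur product theorem, and its trace is $O(C\Delta)$. For distinct $i,j\in T$, its entries are $-A_{ij}+O(\rho)$. Hence
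$$C\Delta\|W\|\gtrsim-\sum_{i,j\in T}(Q\circ M)_{ij}W_{ij}=\sum_{i,j\in T}A_{ij}-O(\rho n\Delta)\gtrsim n\Delta .$$
This gives $C\gtrsim n/\sqrt\Delta$, a contradiction. ∎

## 4. Conclusions

On block models, the cone program of [18] can be replaced by local optimization in $nK$ variables, with the same likelihood and the same constraints. For general RDPGs, no guarantee of this kind can be stated in terms of the latent dimension alone.

Several questions remain. We have not settled the ranks $K-1$ and $K-2$ for models of small latent dimension, nor removed the factor $\sqrt{\log n}$ from the penalty. Our proof does not cover degree-corrected models with substantial degree variation. Corollary 3.6 gives no rate of convergence, and a quantitative form of Proposition 3.3 would be the natural route to one.

## Appendix A. Construction of the reference points

We prove Proposition 3.2. For a pair $(i,j)$, write $a=a_i$ and $b=a_j$. Put
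$$h(t)=\frac1{t(1-t)},\qquad \bar g_{ab}(t)=(B_{ab}-t)h(t),\qquad g_{ij}=\bar g_{ab}+E_{ij}h .$$
Then $\nabla L_A(N)_{ij}=g_{ij}(N_{ij})$ for $i\ne j$. If $t\asymp r$ and $1-t\gtrsim1$, then for $p=0,1,2$,
$$|h^{(p)}|\lesssim r^{-p-1},\quad |\bar g_{ab}^{(p)}|\lesssim\rho r^{-p-1},\quad |g_{ij}^{(p)}|\lesssim(A_{ij}+\rho)r^{-p-1},\quad -\bar g_{ab}'\asymp\rho r^{-2}.\tag{A.1}$$

**Step 1: coordinates.** Fix $\Gamma\in\mathcal G$. Let $\Sigma_a$ be the diagonal $K\times K$ matrix with entries $-n_b\bar g_{ab}'(\Gamma_{ab})\asymp D/r$, and set
$$T_a=(\Sigma_a\Gamma+CI)/D .$$
The matrix $\Sigma_a^{-1/2}T_a\Sigma_a^{1/2}$ is symmetric with eigenvalues at least $c$. Also $\Gamma T_a^{-1}=\Sigma_a^{-1}(DI-CT_a^{-1})$. Hence
$$\|T_a^{-1}\|\lesssim1/c,\qquad \|\Gamma T_a^{-1}\|\lesssim r.\tag{A.2}$$

Let $R\ge1$ be a fixed power of $1/\kappa$, to be chosen below. Implied constants in Steps 1–3 do not depend on $R$. Let $\mathcal B$ be the compact convex set of centered $\omega\in\mathbb R^{n\times K}$ with $\max_i|\omega_i|\le R\xi$. For $\omega\in\mathcal B$, put $\epsilon_i=T_{a_i}^{-1}\omega_i$ and define $\Theta$ and $N$ accordingly. By (A.2), $|\epsilon_i|\lesssim R\eta$ and $|\Gamma\epsilon_i|\lesssim R\xi r$, so (A.1) applies at every $N_{ij}$. We seek a fixed point of
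$$\mathcal F(\omega)=\omega+D^{-1}\Pi\big(\nabla L_A(N)-CI\big)\Theta .$$

**Step 2: contraction.** Call $A$ *regular* if (3.1) holds with $2L_0$ in place of $L_0$, and suppose that it is. Expand at $\omega=0$, evaluating $g_{ij}$ and $g'_{ij}$ on the right at $\Gamma_{ab}$:
$$g_{ij}(N_{ij})\theta_j=g_{ij}e_b+g'_{ij}(\Gamma\epsilon_i)_be_b+\big[g_{ij}\epsilon_j+g'_{ij}(\Gamma\epsilon_j)_ae_b\big]+\mathcal R_{ij}.$$
We sum over $j\ne i$, divide by $D$, and treat the four terms in turn.

* The first term does not depend on $\omega$. By (3.2), it equals a vector depending only on $a$, plus $O(\xi)$. The projection $\Pi$ removes this vector, and also the penalty term $-ce_a$.
* The second term, together with the penalty term $-c\epsilon_i$, equals $-\omega_i$ plus a linear function of $\omega_i$ of norm $O(\xi)$. This follows from (3.2) and the definition of $T_a$.
* In the third term, adding the summand $j=i$ changes the result by a linear function of $\omega_i$ of norm $O(1/(nc))=O(\eta)$. The contribution of $\bar g$ then vanishes, because $\omega$ is centered. What remains is $(c\Delta)^{-1}\sum_jE_{ij}\Xi_{ab}\omega_j$, for $K\times K$ matrices with $\|\Xi_{ab}\|\lesssim1$. As a map of $\omega$, it has norm $O(\eta)$ for $\|\cdot\|_F$.
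* By (A.1) and (A.2), the second derivatives of $g_{ij}(N_{ij})\theta_j$ in $(\omega_i,\omega_j)$ are $O((A_{ij}+\rho)/(rc))$. So the remainder contributes $O(R^2\eta\xi)$ to each row. It is $O(R\eta)$-Lipschitz for $\|\cdot\|_F$, because the symmetric matrix $(A_{ij}+\rho)$ has row sums $O(\Delta)$.

Thus $\mathcal F$ is $O(R\eta)$-Lipschitz, and hence $\frac12$-Lipschitz. Replacing $E$ by $W$ in the third term costs $O(R\eta\xi)$ per row, so
$$\max_i|\mathcal F(\omega)_i|\lesssim\xi(1+R^2\eta)+\frac1{c\Delta}\max_{l,b}\Big|\sum_{j\in V_b}W_{lj}\omega_j\Big|.\tag{A.3}$$
Let $\mathcal P$ be the Euclidean projection onto $\mathcal B$. From now on, $\omega=\omega(\Gamma)$ denotes the unique fixed point of the contraction $\mathcal P\circ\mathcal F$.

By (A.1) and (A.2), the derivatives of $\mathcal F$ in $\Gamma/r$ are bounded by an absolute power of $n$. Here we use that $1/c\le\sqrt n$ and that all implied constants are at most $n$. Since $\mathcal G$ is convex, $\omega$ is Lipschitz in $\Gamma/r$ with a constant of the same kind. So there is a deterministic net in $\mathcal G$ of at most $n^{LK^2}$ points, with $L$ absolute, such that every $\omega(\Gamma)$ is within $n^{-2}$ in $\|\cdot\|_F$ of its value at a net point.

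**Step 3: leaving one node out.** Form $A^{(l)}$ by replacing row and column $l$ of $A$ by their means, and let $\mathcal F^{(l)}$ be the corresponding map. Under (3.1), every $A^{(l)}$ is regular. Let $\omega^{(l)}$ be the fixed point for $A^{(l)}$ if that matrix is regular, and zero otherwise. It is independent of row $l$ of $W$. Bernstein's inequality and a union bound show that, with probability at least $1-n^{-11}$,
$$\Big|\sum_{j\in V_b}W_{lj}\omega^{(l)}_j\Big|\lesssim R\xi\sqrt{\Delta\log n}\le R\xi^2\Delta\tag{A.4}$$
for all $l$, all $b$ and all net points. The powers of $K$ are absorbed in the implied constant.

Assume (3.1) and (A.4). At $\omega^{(l)}$, the difference $\mathcal F-\mathcal F^{(l)}$ is $\Pi$ applied to the matrix with rows
$$D^{-1}\sum_j(A-A^{(l)})_{ij}\,h(N_{ij})\theta_j .$$
Since $\sum_j|W_{lj}|\lesssim\Delta$ and $|W_{lj}|\le1$, the rows $i\ne l$ have total Frobenius norm $O(\Delta^{-1/2})=O(\xi)$. In row $l$, replacing $N_{lj}$ by $\Gamma_{a_lb}$ costs $O(R\xi)$. After this replacement, the part $e_b$ of $\theta_j$ contributes $O(\xi)$ by (3.1), and the part $\epsilon_j$ contributes $O(R\eta\xi)$ by (A.4). The contraction property now gives
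$$\|\omega-\omega^{(l)}\|_F\lesssim R\xi .$$
By Cauchy–Schwarz and $\sqrt\Delta\le\xi\Delta$, the bound (A.4) therefore holds for $\omega$ itself. By the choice of the net, it holds for every $\Gamma\in\mathcal G$.

**Step 4: conclusion.** Now (A.3) gives $\max_i|\mathcal F(\omega)_i|\le L_1\xi(1+R^2\eta)$, where $L_1$ is a fixed power of $1/\kappa$. Choose $R\ge2L_1$, and then $q$ so large that $R^2\eta\le1$. Then $\mathcal F(\omega)\in\mathcal B$, so $\mathcal F(\omega)=\omega$. This proves parts 1 and 2. Finally, for $i\ne j$,
$$\widetilde G_{ij}-\bar G_{ij}=E_{ij}h(\Gamma_{ab})+O\big(\xi(A_{ij}+\rho)/r\big),$$
and the diagonal terms are $O(\rho/r)=O(D/n)$. By (3.2), $\|\widetilde G-\bar G\|\lesssim\xi D=\eta C$, which proves part 3. ∎

## Appendix B. Proof of the structure of stationary points

The following inequality bounds the contribution of one pair of nodes. Its right side is affine in $\mu$, which represents the fitted probability, and its constants are uniform as $\mu\to0$.

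**Lemma B.1.** Let $R\ge2$. There are a number $L$, at most a fixed power of $R$, and functions $\phi,\chi$ with $|\phi(s)|+|\chi(s)|\le L|s|$, such that for all $s,t\in[-1,R-1]$, $\sigma\ge0$ and $\mu>0$,
$$\Big(\frac1\mu-1\Big)(2\mu-\sigma)\le-\frac{s^2+t^2}L+\chi(s)t+\chi(t)s+\big(\phi(s)+\phi(t)\big)(\mu-1-s-t)+L(\sigma-2-s-t)^2 .$$

*Proof.* Put $\delta=1/(18R)$, $\lambda(s)=1/\max(1+s,\delta)$, $\phi=\lambda-1$ and $\ell=\lambda(s)+\lambda(t)$. Since $\sigma/\mu\ge2\sqrt{\sigma\ell}-\ell\mu$, the left side is at most
$$(\ell-2)(\mu-1-s-t)+F(\sigma),\qquad\text{where } F(\sigma)=(\sqrt\sigma-\sqrt\ell)^2+(\ell-2)(s+t).$$
At $\sigma_0=2+s+t$, expansion gives $F(\sigma_0)=\Phi+\phi(s)t+\phi(t)s$, with
$$\Phi=2+(1+s)\lambda(s)+(1+t)\lambda(t)-2\sqrt{\sigma_0\ell}.$$
If both $1+s$ and $1+t$ are at least $\delta$, then
$$\Phi=-\frac{2(\sqrt{1+s}-\sqrt{1+t})^2}{\sqrt{(1+s)(1+t)}}\le-\frac{(s-t)^2}{2R^2}.$$
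Otherwise $\ell\ge1/\delta$. Since $\sigma_0\le2R$, we then have $\sqrt{\sigma_0\ell}\ge3\sigma_0$, so $\Phi\le-8-6s-6t$. Let $\iota(s)$ be the indicator of $1+s<\delta$. Using $s,t\ge-1$ and $|s-t|\le R$, we obtain in all cases
$$\Phi\le-\frac{(s-t)^2}{2R^2}-6\iota(s)t-6\iota(t)s .$$
With $\chi(s)=\phi(s)+s/(2R^2)-6\iota(s)$, this reads
$$F(\sigma_0)\le-\frac{s^2+t^2}{2R^2}+\chi(s)t+\chi(t)s .$$
The bounds on $\phi$ and $\chi$ follow from $|\phi(s)|\le|s|/\delta$ and $\iota(s)\le2|s|$.

It remains to pass from $\sigma_0$ to $\sigma$. Put $\zeta=\sqrt\sigma-\sqrt{\sigma_0}$. We have $\sigma_0-\ell=s+t-\phi(s)-\phi(t)$ and $\ell\ge2/R$. So, for some $L'$ at most a fixed power of $R$,
$$F(\sigma)-F(\sigma_0)=2(\sqrt{\sigma_0}-\sqrt\ell)\zeta+\zeta^2\le\frac{s^2+t^2}{8R^2}+L'\zeta^2 .$$
If $\sigma_0\ge1$, then $\zeta^2\le(\sigma-\sigma_0)^2$. If $\sigma_0<1$, then $s^2+t^2\ge\frac12$, and
$$L'\zeta^2\le L'|\sigma-\sigma_0|\le\frac{s^2+t^2}{8R^2}+4R^2L'^2(\sigma-\sigma_0)^2 .$$
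The lemma follows in both cases. ∎

We also need a consequence of (3.2). Let $(u_i)$ be centered, and let $v_{ja}$ be arbitrary vectors indexed by a node and a block. For both $w_{ij}=A_{ij}$ and $w_{ij}=1-A_{ij}$,
$$\Big|\sum_{i\ne j}w_{ij}\,u_i\cdot v_{ja_i}\Big|\lesssim\xi\Delta\Big(\sum_i|u_i|^2\Big)^{1/2}\Big(\sum_{j,a}|v_{ja}|^2\Big)^{1/2}.\tag{B.1}$$
Indeed, $w$ with zero diagonal differs from a block-constant matrix by $E$ or by $-E-I$. The block-constant part contributes zero when we sum over $i$.

*Proof of Proposition 3.3.* Let $X$ be stationary. By Proposition 3.1, $\Theta=\Theta(\Gamma)$ is defined. Put $Y=\Theta\bar X$ and $U=X-Y$, with rows $y_i$ and $u_i$. Then $U$ is centered and $YY^\top=N$. Define
$$\alpha_j=\bar Xu_j=m_j-\Gamma\theta_j,\qquad z_j=|\alpha_j|/r .$$
The $\alpha_j$ are centered, and $z_j\lesssim1$. We again write $a=a_i$ and $b=a_j$.

**Step 1: comparison.** Both $(G-CI)X$ and $(\widetilde G-CI)Y$ are orthogonal to $U$. Subtracting gives
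$$C\|U\|_F^2=\langle(G-\widetilde G)X,U\rangle+\langle\widetilde GU,U\rangle .$$
By Proposition 3.2(3), the last term is at most $\frac C2\|U\|_F^2$. Since $y_i\cdot x_j=\theta_i\cdot m_j$,
$$C\|U\|_F^2\le2\sum_{i\ne j}(G-\widetilde G)_{ij}(M_{ij}-\theta_i\cdot m_j).\tag{B.2}$$

**Step 2: exceptional nodes.** Call $i$ *exceptional* if $z_i>\beta/4$. There are $O(|z|^2)$ such nodes. Set
$$H_{ij}=\begin{cases}m_{ja}&\text{if $i$ is exceptional,}\\ \theta_i\cdot m_j&\text{otherwise.}\end{cases}$$
Replacing $\theta_i\cdot m_j$ by $H_{ij}$ changes an exceptional row of the sum in (B.2) by $\epsilon_i\cdot\sum_j(G-\widetilde G)_{ij}m_j$. Stationarity gives $\sum_jG_{ij}m_j=Cm_i=O(\Delta)$, and (A.1) gives $\sum_j|\widetilde G_{ij}||m_j|\lesssim\Delta$. So the total change is $O(\eta\Delta|z|^2)$. Symmetrizing in $i$ and $j$,
$$C\|U\|_F^2\le\Psi^++\Psi^-+O(\eta\Delta|z|^2),\tag{B.3}$$
where
$$\Psi^+=\sum_{i\ne j}\Big(G^+_{ij}-\frac{A_{ij}}{N_{ij}}\Big)(2M_{ij}-H_{ij}-H_{ji}),$$
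and $\Psi^-$ is the same sum with $G^+,A,M,N,H$ replaced entrywise by $G^-,1-A,1-M,1-N,1-H$.

We claim that
$$0\le H_{ij}+H_{ji}\le2.\tag{B.4}$$
We always have $H_{ij}=m_{ja}+O(\eta r)$, so the upper bound follows from Proposition 3.1. If both nodes are exceptional, then both terms are nonnegative. If $i$, say, is not exceptional, then $m_{ib}\ge\beta r/2$, and the sum is at least $\beta r/2-O(\eta r)>0$.

**Step 3: the sum $\Psi^+$.** If $A_{ij}=0$, the summand is $-G^+_{ij}(H_{ij}+H_{ji})$. This is nonpositive by (B.4), whatever the size of the multiplier. If $A_{ij}>0$, the summand is $A_{ij}(1/\mu-1)(2\mu-\sigma)$, with
$$\mu=\frac{M_{ij}}{N_{ij}}>0,\qquad \sigma=\frac{H_{ij}+H_{ji}}{N_{ij}}\ge0 .$$
Define $s_{ja}=\alpha_{ja}/(\Gamma\theta_j)_a$. Then $1+s_{ja}=m_{ja}/(\Gamma\theta_j)_a$ lies in $[0,R]$ for some $R\lesssim1$. We apply Lemma B.1 with $s=s_{ja}$ and $t=s_{ib}$.

To evaluate its right side, use
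$$M_{ij}=N_{ij}+\theta_i\cdot\alpha_j+\theta_j\cdot\alpha_i+u_i\cdot u_j,\qquad H_{ij}=N_{ij}+\theta_i\cdot\alpha_j+O(\eta rz_i).$$
With Proposition 3.2(1), these give
$$s_{ja}=\frac{\alpha_{ja}}{\Gamma_{ab}}\big(1+O(\xi)\big),\qquad \sigma-2-s-t=O\big(\eta(z_i+z_j)\big),$$
$$\mu-1-s-t=\frac{u_i\cdot u_j}{\Gamma_{ab}}+O\Big(\eta(z_i+z_j)+\frac{\xi|u_i||u_j|}r\Big).$$
The row sums of $A$ are $O(\Delta)$, and $\xi\Delta/r=\eta C$. Summing over pairs, we find
$$\Psi^+\le\sum_{i\ne j}A_{ij}\Big[-\frac{2s_{ja}^2}L+\frac{2\chi(s_{ja})\,\alpha_{ib}}{\Gamma_{ab}}+\frac{2\phi(s_{ja})\,u_i\cdot u_j}{\Gamma_{ab}}\Big]+O(\eta)\big(\Delta|z|^2+C\|U\|_F^2\big).$$

Every node has degree $\gtrsim\Delta$ into every block. So the first term in brackets sums to at most $-\beta'\Delta|z|^2$, where $\beta'$ is a fixed power of $\kappa$. The second and third terms have the form (B.1), with the centered families $(\alpha_i)$ and $(u_i)$. They sum to $O(\xi\Delta|z|^2)$ and $O(\xi\Delta\|U\|_F^2/r)$, respectively. Therefore
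$$\Psi^+\le-\beta'\Delta|z|^2+O(\eta)\big(\Delta|z|^2+C\|U\|_F^2\big).$$

**Step 4: the sum $\Psi^-$.** Summands with $A_{ij}=1$ are nonpositive by (B.4). To the others, apply Lemma B.1 with
$$\mu=\frac{1-M_{ij}}{1-N_{ij}},\qquad \sigma=\frac{2-H_{ij}-H_{ji}}{1-N_{ij}},\qquad s_{ja}=\frac{-\alpha_{ja}}{1-(\Gamma\theta_j)_a}.$$
Here $1+s_{ja}=(1-m_{ja})/(1-(\Gamma\theta_j)_a)$ is again nonnegative and $O(1)$. The expansions of Step 3 hold with $1/\Gamma_{ab}$ replaced by $-1/(1-\Gamma_{ab})$, $z$ replaced by $rz$, and $1/r$ replaced by $1$. The weights $1-A_{ij}$ have row sums at most $n$. Dropping the negative term and using (B.1), we obtain
$$\Psi^-\le O\big(\eta nr^2|z|^2+\xi n\|U\|_F^2\big)=O(\eta)\big(\Delta|z|^2+C\|U\|_F^2\big).$$

Substituting both bounds into (B.3) gives
$$C\|U\|_F^2+\beta'\Delta|z|^2\le O(\eta)\big(C\|U\|_F^2+\Delta|z|^2\big).$$
For large $q$, this forces $U=0$. ∎

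## Appendix C. Proof of the lower bound on the rank

We prove Theorem 3.7. In this appendix, implied constants in Steps 1–3 depend only on $k$.

**Step 1: the model.** For $a=1,\dots,k$, put
$$\vartheta_a=2\pi a/k,\qquad p_a=(1,\sqrt2\cos\vartheta_a,\sqrt2\sin\vartheta_a).$$
Let $\mathsf P\in\mathbb R^{k\times3}$ have rows $p_a$, so that $\mathsf P^\top\mathsf P=kI$. Let $Z$ be the invertible matrix with rows
$$z_1=(1,0,0),\qquad z_2=(1,\tfrac12,0),\qquad z_3=(1,0,\tfrac12).$$
There are three *heavy* blocks, with latent vectors $(z_h,0)$ and weight $1$. There are $k$ *light* blocks, with latent vectors $(p_a,2)$ and a small weight $\nu$. The proportions $\pi$ are the normalized weights. The Gram matrix $B^0$ of these vectors has rank four and entries in $[\frac14,7]$.

Put $\psi(b,t)=t-b-b\log(t/b)\ge0$, with $\psi=\infty$ for $t\le0$. For $V\in\mathbb R^{(k+3)\times k}$ and $\Gamma=VV^\top$, define
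$$\mathcal D(V)=\mathcal D_0+2\nu\mathcal D_1+\nu^2\mathcal D_2,$$
where $\mathcal D_0,\mathcal D_1,\mathcal D_2$ are the sums of $\psi(B^0_{ab},\Gamma_{ab})$ over the submatrices $\Gamma_{HH},\Gamma_{LH},\Gamma_{LL}$. The sublevel sets of $\mathcal D$ are compact.

**Step 2: a nearly orthogonal configuration.** Give the heavy blocks the rows $\mathsf Pz_h/\sqrt k$, and the light blocks the rows $\sqrt k(e_a+\sqrt\nu\,\mathbf 1)$. Then $\mathcal D_0=0$ and $\mathcal D_1=O(\nu)$. The diagonal of $\Gamma_{LL}$ tends to $k$ as $\nu\to0$, and its other entries are of order $\sqrt\nu$. Let $b_0$ be the sum of the off-diagonal entries of $B^0_{LL}$. For a suitable $L_2=L_2(k)$ and all small $\nu$, this configuration satisfies
$$\mathcal D<\tau:=\nu^2\big(b_0\log\nu^{-1/2}+L_2\big).$$

**Step 3: the trap.** Let $R>k$ and $0<\delta\le1/(2k)$. Let $\mathcal U$ be the compact set of $V$ such that $\mathcal D\le\tau$ and
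$$1\le\Gamma_{aa}\le R,\qquad \Gamma_{ab}\le\delta\qquad\text{for all light }a\ne b.\tag{C.1}$$
For small $\nu$, it contains the configuration of Step 2. We choose $R$, then $\delta$, then $\nu$, so that all inequalities in (C.1) are strict on $\mathcal U$.

Take $V\in\mathcal U$, and put $e=\sqrt{\mathcal D_0+\mathcal D_1}$. Then $e^2\le\tau/\nu$, which tends to zero with $\nu$. Hence
$$\Gamma_{HH}=ZZ^\top+O(e),\qquad \Gamma_{LH}=\mathsf PZ^\top+O(e).$$
Since $\Gamma\succeq0$, each light block has $\Gamma_{aa}\ge\Gamma_{aH}\Gamma_{HH}^{-1}\Gamma_{Ha}=3+O(e)>1$.

By (C.1), $\Gamma_{LL}\succeq I/2$. As $\Gamma$ has rank at most $k$, we have $\Gamma_{HH}=\Gamma_{HL}\Gamma_{LL}^{-1}\Gamma_{LH}$. Therefore
$$\mathsf P^\top\Gamma_{LL}^{-1}\mathsf P=I+O(e).$$
Take the inner product with the traceless matrix $\operatorname{diag}(1,-\frac12,-\frac12)$. This gives
$$\sum_{a\ne b}\big(1-\cos(\vartheta_a-\vartheta_b)\big)(\Gamma_{LL}^{-1})_{ab}=O(e).$$
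Let $s$ be the largest off-diagonal entry of $\Gamma_{LL}$. All these entries are positive, and the Neumann series gives
$$(\Gamma_{LL}^{-1})_{ab}=-\frac{\Gamma_{ab}}{\Gamma_{aa}\Gamma_{bb}}+O(s^2)\qquad(a\ne b).$$
Thus $s/R^2\le L_3(s^2+e)$ for some $L_3=L_3(k)$. If $\delta\le1/(2L_3R^2)$, it follows that
$$s\le2L_3R^2e.\tag{C.2}$$
In particular, $s<\delta$ for small $\nu$.

Suppose that $\Gamma_{aa}=R$ for some light $a$. By (C.2),
$$\frac{\mathcal D}{\nu^2}\ge\frac{e^2}\nu+b_0\log\frac1{2L_3R^2e}+\psi(7,R)-O(1)\ge b_0\log\nu^{-1/2}+R-O(\log R).$$
The last step uses that $t^2-b_0\log t$ is bounded below, with $t=e/\sqrt\nu$. For $R$ large in terms of $k$, this contradicts $\mathcal D\le\tau$.

So (C.1) is strict on $\mathcal U$, and $\mathcal D=\tau$ on the boundary of $\mathcal U$. Also $\Gamma\ne B^0$ on $\mathcal U$, because the entries of $B^0_{LL}$ are at least $3$. We now fix $\nu$, and have
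$$0<\min_{\mathcal U}\mathcal D<\min_{\partial\mathcal U}\mathcal D.\tag{C.3}$$

**Step 4: transfer to the random graph.** Let $V^0$ be a factor of $B^0$ with $k$ columns, so that $\mathcal D(V^0)=0$. For $V\in\mathcal U\cup\{V^0\}$, put $\bar X=\sqrt{\rho/7}\,V$. Fix a sufficiently small $\kappa$. For large $n$, Assumption 1.1 and (1.1) hold. Since $r/\rho\to1$ and $\beta\le\kappa$, all the matrices $\bar X\bar X^\top$ lie in $\mathcal G$.

On the event of Proposition 3.2, define $Y(V)=\Theta(\bar X\bar X^\top)\bar X$. This point is strictly feasible and depends continuously on $V$. We have $\rho,c,\xi\to0$. So (3.2) and Proposition 3.2(1) give, uniformly in $V$,
$$f(Y(V))=f(Y(V^0))-\frac{n^2\rho}{7(3+k\nu)^2}\big(\mathcal D(V)+o(1)\big).$$
By (C.3), $f\circ Y$ attains its maximum over $\mathcal U$ at an interior point $V^*$. Moreover $f(Y(V^*))\le f(Y(V^0))-\gamma n^2\rho$ for a fixed $\gamma>0$, and $Y(V^0)$ has rank four.

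It remains to show that $Y^*=Y(V^*)$ is a local maximum of $f$. For centered $U$, Proposition 3.2(3) and $g'_{ij}<0$ give
$$\nabla^2f(Y^*)[U,U]=2\langle(\widetilde G-CI)U,U\rangle+\sum_{i\ne j}g'_{ij}(N_{ij})(u_i\cdot y^*_j+y^*_i\cdot u_j)^2\le-C\|U\|_F^2 .$$
Hence $f$ is concave along centered directions in a ball around $Y^*$. Let $X$ be close to $Y^*$, with block means $\sqrt{\rho/7}\,V$. Then $V\in\mathcal U$, the point $Y(V)$ is close to $Y^*$, and $X-Y(V)$ is centered. By Proposition 3.2(2), $\nabla f(Y(V))$ is orthogonal to $X-Y(V)$. Therefore
$$f(X)\le f(Y(V))\le f(Y^*).\qquad∎$$
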